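\documentclass[reqno]{amsart}
\usepackage{hyperref}
\def\R{{\mathbb{R}}}
\def\dist{\operatorname{dist}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title[Continuity of the final constraints]{On the continuity of the final constraints in the Pontryagin principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Blot and Yilmaz proved the Pontryagin principle, for piecewise continuous controls and states in a Banach space, when the $q$ final equality constraints are differentiable at the optimal endpoint and continuous around it. Keeping their other assumptions, we determine how far this continuity can be weakened in the problem of Mayer. We give a condition on the constraints which is necessary and sufficient for the principle to hold for all systems and criteria. It holds when $q-1$ constraints are connectivity functions and the last one has the intermediate value property on continua. It can fail when two constraints have only the intermediate value property. For precisely represented constraints of class $W^{1,r}$ on $\R^n$ and processes of corank $c\leq n-q-1$, the exact threshold is $r\geq q+c$.
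\end{abstract}
\maketitle

\section{Introduction}
We study the equality constraints of the problem of Mayer
\[
(\mathcal M)\left\{
\begin{array}{cl}
\text{Maximize} & g^0(x(T))\\
\text{subject to} & x\in PC^1([0,T],\Omega),\ u\in PC^0([0,T],U)\\
& x'(t)=f(t,x(t),u(t)),\ x(0)=\xi_0\\
& g^\alpha(x(T))\geq0\quad(1\leq\alpha\leq m)\\
& h^\beta(x(T))=0\quad(1\leq\beta\leq q).
\end{array}\right.
\]
The setting is that of Blot and Yilmaz \cite{BY}. Thus $\Omega$ is open in a real Banach space $E$, $U$ is a metric space, the states are piecewise $C^1$ and the controls are piecewise continuous. Without loss of generality the controls are right continuous on $[0,T)$ and left continuous at $T$. We take $m\geq0$ and $q\geq1$, and we write $h=(h^1,\dots,h^q)$. For a solution $(x_0,u_0)$ we use three assumptions, the first two being labelled as in \cite{BY}.
\begin{itemize}
\item[(A1)] $g^0,\dots,g^m$ are Fr\'echet differentiable at $x_0(T)$.
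\item[(A4)] $f$ is Fr\'echet differentiable in the state variable, and $f$ and $D_2f$ are continuous on $[0,T]\times\Omega\times U$.
\item[(D)] $h$ is Fr\'echet differentiable at $x_0(T)$.
\end{itemize}
We say that $(x_0,u_0)$ \emph{satisfies the principle} when there are $\lambda\in\R^{1+m}$, $\mu\in\R^q$ and $p\in PC^1([0,T],E^*)$ with the following properties.
\begin{itemize}
\item[(NN)] $(\lambda,\mu)\neq0$.
\item[(Si)] $\lambda_\alpha\geq0$ for $0\leq\alpha\leq m$.
\item[(S$\ell$)] $\lambda_\alpha g^\alpha(x_0(T))=0$ for $1\leq\alpha\leq m$.
\item[(TC)] $p(T)=\sum_\alpha\lambda_\alpha Dg^\alpha(x_0(T))+\sum_\beta\mu_\beta Dh^\beta(x_0(T))$.
\item[(AE)] $p'(t)=-p(t)D_2f(t,x_0(t),u_0(t))$ at the continuity points of $u_0$.
\item[(MP)] $p(t)f(t,x_0(t),u_0(t))\geq p(t)f(t,x_0(t),\zeta)$ for all $t\in[0,T]$, $\zeta\in U$.
\end{itemize}
By \cite[Theorem 1.2]{BY}, the principle holds under (A1), (A4) and (D) if $h$ is also \emph{continuous on a neighborhood of $x_0(T)$}. This is the only assumption on the final data that goes beyond differentiability at one point. We ask what it can be replaced with.

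Let $h:\Omega\to\R^q$ vanish at $\xi_*\in\Omega$ and be Fr\'echet differentiable there. We say that $h$ \emph{supports the principle at $\xi_*$} if, in every problem $(\mathcal M)$ on $\Omega$ with equality constraints $h$, every solution which ends at $\xi_*$ and fulfills (A1) and (A4) satisfies the principle. A \emph{test map} is a $C^1$ mapping $\kappa$ from a neighborhood of $0$ in $\R\times\R^q$ into $\Omega$ such that $D\kappa(0)$ is injective and
\begin{equation}\label{test}
\kappa(0)=\xi_*,\qquad Dh(\xi_*)D\kappa(0)(s,y)=y\quad\text{for all }(s,y)\in\R\times\R^q.
\end{equation}
We now state the main results. The first one is an exact criterion.

\begin{theorem}\label{th1}
Let $h:\Omega\to\R^q$ vanish at $\xi_*$ and be Fr\'echet differentiable at $\xi_*$. Then $h$ supports the principle at $\xi_*$ if and only if the following condition holds.
\begin{itemize}
\item[(Z)] For every test map $\kappa$, the mapping $h\circ\kappa$ has zeros $(s,y)$ with $s>0$ in every neighborhood of $0$.
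\end{itemize}
\end{theorem}

A \emph{continuum} is a nonempty compact connected set. A real function is a \emph{connectivity function} when its graph over every connected set is connected. It has the \emph{intermediate value property on continua} when it maps every continuum onto an interval.

\begin{theorem}\label{th2}
Let $(x_0,u_0)$ be a solution of $(\mathcal M)$ which fulfills (A1), (A4) and (D). Assume that one of the following conditions holds on a neighborhood of $x_0(T)$.
\begin{itemize}
\item[(a)] Each of $h^1,\dots,h^{q-1}$ is a connectivity function, and $h^q$ has the intermediate value property on continua.
\item[(b)] The set of discontinuity points of $h$ contains no continuum with more than one point.
\end{itemize}
Then $(x_0,u_0)$ satisfies the principle.
\end{theorem}

In (a), a second exceptional constraint cannot be allowed, and connected sets cannot be replaced by continua in the definition of a connectivity function.

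\begin{theorem}\label{th3}
Let $q\geq2$ and $\dim E\geq q+1$. For each of the two properties below there is a mapping $h:E\to\R^q$ with this property, vanishing and Fr\'echet differentiable at $0$, with $h^3,\dots,h^q\in E^*$, which does not support the principle at $0$.
\begin{itemize}
\item[(a)] The pair $(h^1,h^2)$ is of Baire class one and maps every connected set onto a connected subset of $\R^2$.
\item[(b)] The graphs of $h^1$ and of $h^2$ over every continuum are connected.
\end{itemize}
\end{theorem}

In the Sobolev scale the threshold depends on the system. Let $R(t,s)$ be the resolvent of $z'=D_2f(t,x_0(t),u_0(t))z$, let $\mathcal T$ be the set of continuity points of $u_0$ in $(0,T)$, and put
\[
\Delta(t,\zeta):=R(T,t)[f(t,x_0(t),\zeta)-f(t,x_0(t),u_0(t))].
\]
Let $V$ be the linear span of $\Delta(\mathcal T\times U)$. When $E=\R^n$, the \emph{corank} of the process is $c:=n-\dim V$. A locally integrable mapping is \emph{precisely represented} when it equals its Lebesgue value at every point where this value exists (Section 2.2).

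\begin{theorem}\label{th4}
Let $E=\R^n$ and $r\geq1$.

\noindent{\bf Part (I)} Let $(x_0,u_0)$ be a solution of $(\mathcal M)$, of corank $c$, which fulfills (A1), (A4) and (D). Assume that, on a neighborhood of $x_0(T)$, $h$ is of class $W^{1,r}$ and precisely represented. If $r\geq\min\{q+c,\,n-1\}$, then $(x_0,u_0)$ satisfies the principle.

\noindent{\bf Part (II)} Let $q\geq1$ and $c\geq0$ be integers with $r<q+c\leq n-1$. There is a problem $(\mathcal M)$ with a solution of corank $c$ which fulfills (A1), (A4) and (D) and does not satisfy the principle. In this problem $m=0$, the mappings $f,g^0,h^1,\dots,h^{q-1}$ are linear, and $h^q\in W^{1,r}_{\rm loc}(\R^n)$ is precisely represented and has a Lebesgue value at every point.
\end{theorem}

The criterion also applies to targets which contain no curve at all.

\begin{corollary}\label{cor}
Let $E=\R^k\times\R^q$ with $k\geq1$. There is a Cantor set $Y\subset\R^k$, containing $0$, with the following property. Replace the equality constraints of $(\mathcal M)$ by $x(T)\in Y\times\{0\}$. Then every solution which ends at $0$ and fulfills (A1) and (A4) satisfies the principle written for the linear constraint $x(T)\in\R^k\times\{0\}$.
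\end{corollary}

The proofs start, as in \cite{Mi} and \cite{BY}, from finitely many needles. We use the fact that the endpoint is a $C^1$ function of their thicknesses, which is classical in finite dimension \cite{ATF,DO}. The multiplier rule is then replaced by results on the zeros of discontinuous mappings. The relations with earlier work are as follows.
\begin{itemize}
\item The multiplier rules of Halkin \cite{Ha} and Blot \cite{Bl} assume that the equality constraints are continuous near the solution, and Fern\'andez \cite{Fe} showed that this assumption cannot simply be deleted. It is still present in the later principle of Blot and Yilmaz \cite[(AT2)]{BY2}, which weakens the differentiability assumptions of \cite{BY}, including (A4). We keep (A4) and weaken the continuity. We know of no earlier result of this kind.
\item Brouwer's theorem was extended to connectivity maps by Hamilton \cite{Ham} and Stallings \cite{St}. For Theorem \ref{th2}(a) we use their work, together with Whyburn's idea \cite{Wh} of finding closed separating sets inside the zero sets.
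\item Through the Sobolev embedding, \cite{BY} covers $r>n$. Theorem \ref{th4} lowers this to $r\geq n-1$, and to $r\geq q$ in corank zero. The critical case is related to the degree of Brezis and Nirenberg \cite{BN}. Their degree gives points of the essential range, whereas we need an exact zero on a submanifold which may have measure zero.
\item The usual transversality conditions rely on Boltyanskii approximating cones or on limiting normal cones; see \cite{Su}. For a Cantor set the former are trivial and the latter are the whole space, so they do not give Corollary \ref{cor}. Our set $Y$ comes from a diagonal construction familiar in dimension theory \cite{RSW}.
\end{itemize}
Note that there is no largest class of real functions which can replace the continuous ones constraint by constraint. Indeed, each of the functions $h^1,h^2$ of Theorem \ref{th3} may be used together with any continuous constraints, but they may not be used with each other.

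\section{Classes of discontinuous functions}
We write $|\cdot|$ for Euclidean norms and $B^k(z,\rho)$ for open balls of $\R^k$.

\subsection{Connectivity functions}
A connectivity function maps every connected set onto an interval. The two properties in Theorem \ref{th2}(a) are preserved under composition on the right with a topological embedding. Connectivity functions need not be measurable, since every real function on $\R^k$ is a sum of $k+1$ of them \cite{CW}. We use the following known result.

\begin{theorem}[\cite{Ham,St}]\label{HS}
Let $Q$ be an open cube of $\R^k$, $k\geq2$, and let $\theta:Q\to\R$ be a connectivity function. For $z\in Q$ and $\varepsilon>0$ there are arbitrarily small open neighborhoods $W$ of $z$ such that $\partial W$ is connected and $|\theta-\theta(z)|<\varepsilon$ on $\partial W$.
\end{theorem}

We also need a classical consequence of the Poincar\'e--Miranda theorem.

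\begin{lemma}\label{cont}
Let $\psi_1,\dots,\psi_{k-1}$ be continuous real functions on $[-1,1]^k$ with $\pm\psi_\beta\geq0$ on the face $z_\beta=\pm1$. Their common zero set $Z$ contains a continuum which meets both faces $F_\pm:=\{z_k=\pm1\}$.
\end{lemma}
\begin{proof}
Suppose not. Since $Z$ is compact, it is then the union of disjoint compact sets $Z_-\supset Z\cap F_-$ and $Z_+\supset Z\cap F_+$. Choose a continuous $\psi_k$ equal to $\pm1$ on $Z_\pm\cup F_\pm$. The functions $\psi_1,\dots,\psi_k$ have no common zero, which contradicts the Poincar\'e--Miranda theorem.
\end{proof}

\subsection{Sobolev functions}
We denote by $\langle\varphi\rangle_B$ the mean of $\varphi$ over a ball $B$. A vector $e$ is the \emph{Lebesgue value} of $\varphi$ at $\xi$ when $\langle|\varphi-e|\rangle_{B^n(\xi,\rho)}\to0$ as $\rho\to0$. A precisely represented mapping is arbitrary at the points where no Lebesgue value exists. Precise representation and the class $W^{1,r}_{\rm loc}$ are preserved by $C^1$ changes of coordinates.

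Let $O\subset\R^n$ be open, $n\geq2$, and let $\varphi\in W^{1,d}(O,\R^q)$ be precisely represented. We recall two facts.

First, $\varphi$ is continuous on almost every line parallel to a given coordinate axis. Indeed, its Lebesgue value exists outside a set of zero $(n-1)$-dimensional Hausdorff measure, and it is locally absolutely continuous on almost every such line \cite[Sections 4.8, 4.9.2, 5.6.3]{EG}.

Second, let $d>1$ and let $G\in L^d(\R^n)$ be the maximal function of $1_O|\nabla\varphi|$. If $B\subset O$ is a ball of radius $\rho$ and $\varphi$ has a Lebesgue value at $\xi\in B$, then
\begin{equation}\label{max}
|\varphi(\xi)-\langle\varphi\rangle_B|+\big\langle|\varphi-\langle\varphi\rangle_B|\big\rangle_B\leq C\rho\,G(\xi).
\end{equation}
This follows by summing the Poincar\'e inequalities on the balls $\xi+2^{-j}(B-\xi)$, $j\geq0$.

\section{The needlelike variations}
In this section $(x_0,u_0)$ is a solution which fulfills (A1), (A4) and (D). We set $\xi_*:=x_0(T)$ and $L:=Dh(\xi_*)$.

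\subsection{Continuous differentiability}
Let $t_1<\dots<t_N$ belong to $\mathcal T$ and let $v_1,\dots,v_N\in U$. For small $a\in\R^N_+$, let $u_a$ be equal to $v_i$ on $[t_i,t_i+a_i)$ and to $u_0$ elsewhere.

\begin{lemma}\label{needle}
There is a $C^1$ mapping $X$ from a neighborhood of $0$ in $\R^N$ into $\Omega$ such that, for small $a\in\R^N_+$, the trajectory of $u_a$ from $\xi_0$ exists on $[0,T]$ and ends at $X(a)$. Moreover $DX(0)a=\sum_ia_i\Delta(t_i,v_i)$.
\end{lemma}
\begin{proof}
Fix a piecewise continuous control $u$ and one of its trajectories on a compact interval $I$, and fix $t'\in I$. The operator
\[
(x,\xi)\mapsto x-\xi-\int_{t'}^{\,\cdot}f(t,x(t),u(t))\,dt
\]
is $C^1$ from $C^0(I,\Omega)\times E$ into $C^0(I,E)$, by (A4) and uniform continuity near compact sets \cite[Theorem 3.1]{BY}. Its differential in $x$ is the identity minus a Volterra operator, hence is invertible. By the implicit function theorem, the nearby trajectories exist on $I$ and form a $C^1$ function of their value $\xi$ at $t'$, whose differential is given by the resolvent. If $u$ is continuous on $I$, their time derivative is continuous in $(t,\xi)$, so they are $C^1$ in $(t,\xi)$.

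For $b\in\R$ near $0$ and $\xi$ near $x_0(t_i)$, let $F_i(b,\xi)$ and $F_i^0(b,\xi)$ be the values at $t_i+b$ of the trajectories of $v_i$ and of $u_0$ which pass through $\xi$ at $t_i$. Both mappings are $C^1$ and are the identity when $b=0$. Hence the equation
\[
F_i^0(b,M_i(b,\xi))=F_i(b,\xi)
\]
defines a $C^1$ mapping $M_i$ with $M_i(0,\xi)=\xi$ and
\[
\partial_bM_i(0,x_0(t_i))=f(t_i,x_0(t_i),v_i)-f(t_i,x_0(t_i),u_0(t_i)).
\]
Let $P_i$ be the transition map of $u_0$ from $t_i$ to $t_{i+1}$, where $t_{N+1}:=T$. For small $a\in\R^N_+$, the transition map of $u_a$ on this interval is $P_i\circ M_i(a_i,\cdot)$. Define $X(a)$ by applying these $N$ maps successively to $x_0(t_1)$. This makes sense for small $a_i$ of either sign, and the chain rule gives $DX(0)$.
\end{proof}

\subsection{Reduction to finitely many needles}

\begin{proposition}\label{red}
Suppose that $(x_0,u_0)$ does not satisfy the principle. Then one can choose the needles, a vector $\bar a\in\R^N$ and $\delta>0$ so that, with $\Lambda:=DX(0)$, the following assertions hold.
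\begin{itemize}
\item[(i)] $L\Lambda$ is onto $\R^q$, $L\Lambda\bar a=0$ and $\Lambda\bar a\neq0$.
\item[(ii)] $h(X(sa))\neq0$ whenever $0<s<\delta$ and $|a-\bar a|<\delta$.
\item[(iii)] If $\dim E<\infty$, then $\Lambda(\R^N)=V$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\mathcal A:=\{0\}\cup\{\alpha\geq1:g^\alpha(\xi_*)=0\}$ and let $\Sigma$ be the compact set of unit vectors of $\R_+^{\mathcal A}\times\R^q$. For $(\lambda,\mu)\in\Sigma$ put
\[
\ell_{\lambda,\mu}:=\sum_{\alpha\in\mathcal A}\lambda_\alpha Dg^\alpha(\xi_*)+\mu\cdot L.
\]
If $\ell_{\lambda,\mu}\Delta\leq0$ on $\mathcal T\times U$, then $p(t):=\ell_{\lambda,\mu}R(T,t)$ gives the principle; (MP) extends to the remaining times by the one-sided continuity of $u_0$. So each $\ell_{\lambda,\mu}$ is positive at some $\Delta(t,\zeta)$. By compactness there are finitely many pairs $(t_i,v_i)$ with
\begin{equation}\label{pos}
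\min_{(\lambda,\mu)\in\Sigma}\ \max_i\ \ell_{\lambda,\mu}\Delta(t_i,v_i)>0.
\end{equation}
If $\dim E<\infty$, we add pairs until the $\Delta(t_i,v_i)$ span $V$. Both properties persist under small changes of the $t_i$, so we may assume that these times are distinct. Then Lemma \ref{needle} applies and (iii) holds.

Taking $\lambda=0$ in \eqref{pos} shows that $L\Lambda$ is onto. Consider the convex set
\[
\big\{\big((Dg^\alpha(\xi_*)\Lambda a-b_\alpha)_{\alpha\in\mathcal A},\,L\Lambda a\big):\ a_i>0\text{ for all }i,\ b_\alpha>0\text{ for all }\alpha\big\}.
\]
If it did not contain $0$, some unit vector $(\lambda,\mu)$ would have a nonpositive inner product with all its elements. This would force $\lambda\geq0$ and $\ell_{\lambda,\mu}\Delta(t_i,v_i)\leq0$ for all $i$, contrary to \eqref{pos}. Hence there is $\bar a$ with positive coordinates such that $L\Lambda\bar a=0$ and $Dg^\alpha(\xi_*)\Lambda\bar a>0$ for $\alpha\in\mathcal A$. This proves (i).

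For $\delta$ small and $(s,a)$ as in (ii), we have $sa\in\R^N_+$. By (A1), we also have $g^\alpha(X(sa))>g^\alpha(\xi_*)$ for $\alpha\in\mathcal A$ and $g^\alpha(X(sa))>0$ for $\alpha\notin\mathcal A$. If $h(X(sa))$ vanished, $u_{sa}$ would give a better admissible process. This proves (ii).
\end{proof}

\section{Proof of the criterion}
For a $C^1$ mapping $\kappa$ which satisfies \eqref{test}, we have
\begin{equation}\label{exp}
h(\kappa(s,y))=y+o(|s|+|y|).
\end{equation}
In particular, the zeros of $h\circ\kappa$ satisfy $y=o(|s|)$ as they tend to $0$.

\subsection{Sufficiency in Theorem \ref{th1}}
Suppose that a solution ending at $\xi_*$ fulfills (A1) and (A4) and does not satisfy the principle. Apply Proposition \ref{red}, and let $S$ be a linear right inverse of $L\Lambda$. By (i),
\[
\kappa(s,y):=X(s\bar a+Sy)
\]
is a test map. A zero of $h\circ\kappa$ with $s>0$ which is close enough to $0$ satisfies $s<\delta$ and $|Sy|/s<\delta$. This is excluded by (ii), so (Z) fails.

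\subsection{Necessity in Theorem \ref{th1}}
Suppose that (Z) fails for a test map $\kappa$. Let $J:=D\kappa(0)$ and let $\Pi:E\to\R^{1+q}$ be a bounded linear left inverse of $J$. The mapping $\Theta:=\Pi(\kappa-\xi_*)$ is a local $C^1$ diffeomorphism with $D\Theta(0)={\rm id}$. For $b$ near $0$ in $\R^{1+q}$ we can write
\[
\kappa(\Theta^{-1}(b))=\xi_*+Jb+\psi(b),
\]
where $\psi$ is $C^1$, $\psi(0)=0$, $D\psi(0)=0$ and $\Pi\psi=0$.

The zeros $(s,y)$ of $h\circ\kappa$ near $0$ satisfy $s\leq0$ and $y=o(|s|)$. At such a zero the first coordinate of $\Theta$ is $s+o(|s|)\leq0$. Hence there is a closed ball $U\subset\R^{1+q}$ centered at $0$ such that
\begin{equation}\label{neg}
b\in U,\quad h(\xi_*+Jb+\psi(b))=0\quad\Longrightarrow\quad b_1\leq0.
\end{equation}
After multiplication by a scalar cutoff equal to $1$ on $U$, $\psi$ is $C^1$ on all of $\R^{1+q}$.

Choose a continuous $\omega\geq0$ supported in $[0,1]$, with integral $1$. Take $T=2$, $\xi_0=\xi_*$, $m=0$ and
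\begin{align*}
f(t,\xi,\zeta)&:=\omega(t)J\zeta+\omega(t-1)\psi(\Pi(\xi-\xi_*)),\\
g^0(\xi)&:=(\Pi(\xi-\xi_*))_1.
\end{align*}
Then (A1) and (A4) hold. Every admissible process has $x(1)=\xi_*+Jb$ with $b=\int_0^1\omega u\in U$. Since $\Pi x$ is constant on $[1,2]$, it has $x(2)=\xi_*+Jb+\psi(b)$. By \eqref{neg}, the process $x_0\equiv\xi_*$, $u_0\equiv0$ is a solution.

Along this solution $D_2f=0$, so (AE) makes $p$ constant, and (MP) gives $pJ=0$. By (TC), this means that $\lambda_0s+\mu\cdot y=0$ for all $(s,y)$, which contradicts (NN). Theorem \ref{th1} is proven.

\subsection{Proof of Corollary \ref{cor}}
For $j\geq1$, let $K_j$ be a Cantor set in the interior of $I_j:=[2^{-j},2^{1-j}]$. Let $\mathcal F_j$ be the compact metric space of $2^j$-Lipschitz mappings from $I_j$ into the unit sphere of $\R^k$. By the Alexandroff--Hausdorff theorem there is a continuous surjection $\rho\mapsto\nu_\rho$ from $K_j$ onto $\mathcal F_j$. Put
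\[
Y:=\{0\}\cup\Big\{\rho\,\nu_\rho(\rho):\rho\in\bigcup_jK_j\Big\}.
\]
The norm is a homeomorphism from $Y$ onto the Cantor set $\{0\}\cup\bigcup_jK_j$. Define $h(\sigma,y):=y$ for $y\neq0$ and $h(\sigma,0):=(\dist(\sigma,Y)^2,0,\dots,0)$. Then $h^{-1}(0)=Y\times\{0\}$ and $Dh(0)(\sigma,y)=y$. It remains to check (Z).

Let $\kappa$ be a test map. The implicit function theorem gives a $C^1$ function $y(s)$, with $y(0)=y'(0)=0$, such that $\kappa(s,y(s))=(\gamma(s),0)$. Here $\gamma'(0)\neq0$. For small $s>0$ we can use $\rho=|\gamma(s)|$ as a parameter, and $\nu:=\gamma/\rho$ satisfies
\[
\rho\,|d\nu/d\rho|=|d\gamma/d\rho-\nu|\longrightarrow0\quad(\rho\to0).
\]
So for every large $j$ the restriction of $\nu$ to $I_j$ belongs to $\mathcal F_j$, and equals $\nu_\rho$ for some $\rho\in K_j$. The point $\rho\,\nu(\rho)$ of the curve $\gamma$ then lies in $Y$. This proves (Z).

\section{Constraints with the intermediate value property}
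\subsection{Proof of Theorem \ref{th2}}

\begin{lemma}\label{dar}
Let $Q:=(-2,2)^q$ and let $\varphi:Q\to\R^q$ satisfy $|\varphi(y)-y|<1$. Assume that $\varphi^1,\dots,\varphi^{q-1}$ are connectivity functions and that $\varphi^q$ has the intermediate value property on continua. Then $\varphi$ has a zero.
\end{lemma}
\begin{proof}
The case $q=1$ is immediate. Let $q\geq2$ and $\beta<q$. Closures and boundaries are taken in $Q$. The sets $A_\pm:=\{y\in Q:\pm y_\beta\geq1\}$ are connected, and $\pm\varphi^\beta>0$ on $A_\pm$.

Let $K$ be the component of $\{\varphi^\beta\leq0\}$ which contains $A_-$. If $z\in\overline K$, then $K\cup\{z\}$ is connected, so its image under $\varphi^\beta$ is an interval. This forces $\varphi^\beta(z)\leq0$, hence $z\in K$. Thus $K$ is closed. The component $O$ of $Q\setminus K$ which contains $A_+$ is therefore open, and $\partial O\subset K$.

We claim that $\varphi^\beta=0$ on $\partial O$. Suppose that $z\in\partial O$ and $\varphi^\beta(z)<0$. Theorem \ref{HS} gives an open neighborhood $W$ of $z$, containing neither $A_-$ nor $A_+$, such that $\partial W$ is connected and $\varphi^\beta<0$ on $\partial W$. Each of the connected sets $K$ and $O$ meets $W$ and its complement, hence meets $\partial W$. Since $K$ is a component, it follows that $\partial W\subset K$. Then $O$ meets $K$, which is impossible.

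The continuous function $\psi_\beta:=\dist(\cdot,Q\setminus O)-\dist(\cdot,O)$ vanishes exactly on $\partial O$, and $\pm\psi_\beta\geq0$ on $A_\pm$. By Lemma \ref{cont}, there is a continuum on which $\varphi^1,\dots,\varphi^{q-1}$ vanish and which meets $\{y_q=-1\}$ and $\{y_q=1\}$. On this continuum $\varphi^q$ takes both signs, hence vanishes.
\end{proof}

By Theorem \ref{th1} it is enough to verify (Z). Let $\kappa$ be a test map.

Assume (a). Near $0$, the differential of $L\kappa$ in $y$ is within $1/2$ of the identity. Hence $y\mapsto\kappa(s,sy)$ is a topological embedding of $Q$ for small $s>0$. By \eqref{exp}, Lemma \ref{dar} applies to $\varphi(y):=h(\kappa(s,sy))/s$. So $h\circ\kappa$ has a zero $(s,sy)$, with $y\in Q$, for every small $s>0$.

Assume (b). For small $s>0$, the mapping $\iota(y,\tau):=\kappa(s(2+\tau),sy)$ is injective on $[-1,1]^q\times[-1,1]$, and $\varphi:=h\circ\iota/s$ satisfies $|\varphi(y,\tau)-y|<1$. Apply Lemma \ref{cont} to
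\[
\psi_\beta:=\dist(\cdot,\{\varphi^\beta\leq0\})-\dist(\cdot,\{\varphi^\beta\geq0\}),\qquad1\leq\beta\leq q.
\]
We obtain a continuum of common zeros with more than one point. By (b), it contains a point $z$ such that $h$ is continuous at $\iota(z)$. One of the two distances in $\psi_\beta$ always vanishes, so both vanish at $z$. The continuity of $\varphi$ at $z$ gives $\varphi(z)=0$. Theorem \ref{th2} is proven.

\subsection{Proof of Theorem \ref{th3}}
Choose linearly independent functionals $s,y_1,\dots,y_q\in E^*$ and take $h^\beta=y_\beta$ for $\beta\geq3$. In both examples $(h^1,h^2)$ is a function of $(s,y_1,y_2)$ which has no zero when $0<s\leq1/2$. Its differential at $0$ is an invertible linear function of $(y_1,y_2)$. Hence (Z) fails for a linear test map, and Theorem \ref{th1} gives the conclusion.

\vskip1mm\noindent
\emph{Example (a).} The required properties are preserved under composition with a bounded linear map, so we work on $\R\times\R^2$. Write $\pi(s,y):=y$. For $k\geq2$ put
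\[
B_k:=B^3((1/k,0),1/k^2),\qquad P_k:=\{e\in\R^2:0<|e|\leq1/k^2\}.
\]
The balls $B_k$ cover $(0,1/2]\times\{0\}$. The set $P_k$ is an increasing union of compact annuli. By concatenating curves which fill these annuli, we obtain a continuous $\gamma_k:(0,\infty)\to P_k$ with $\gamma_k((0,\varepsilon))=P_k$ for every $\varepsilon>0$. Let $d_k$ be the distance to the complement of $B_k$. Define $H=(h^1,h^2)$ by
\[
H(\xi):=\begin{cases}
\gamma_k(d_k(\xi))&\text{if $k$ is the least index with }\xi\in B_k,\\
\pi(\xi)&\text{if $\xi$ belongs to no }B_k.
\end{cases}
\]
Then $H$ has no zero with $0<s\leq1/2$. In the first case of the definition,
\[
|H(\xi)-\pi(\xi)|\leq2/k^2\leq8|\xi|^2,
\]
so $DH(0)=\pi$. The space is partitioned into countably many $F_\sigma$ sets on each of which $H$ is continuous. Hence preimages of open sets are $F_\sigma$, and $H$ is of Baire class one.

Let $\Gamma$ be connected. If it meets no $B_k$, then $H(\Gamma)=\pi(\Gamma)$ is connected. Otherwise let $k$ be the least index such that $\Gamma$ meets $B_k$. If $\Gamma\subset B_k$, then $H$ is continuous on $\Gamma$. If not, $d_k(\Gamma)$ contains an interval $(0,\varepsilon)$, so $H(\Gamma\cap B_k)=P_k$. On $\Gamma\cap\bigcup_jB_j$, both $H$ and $\pi$ take their values in $\overline{P_k}$. Therefore
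\[
H(\Gamma)\cup\{0\}=\overline{P_k}\cup\pi(\Gamma),
\]
and this set is connected. The set $H(\Gamma)$ contains $P_k$, which is a connected punctured neighborhood of $0$. A separation of $H(\Gamma)$ would thus give a separation of $H(\Gamma)\cup\{0\}$, by adding $0$ to the part which contains $P_k$. So $H(\Gamma)$ is connected.

\vskip1mm\noindent
\emph{Example (b).} For $e\in\{0,1\}$ let $\theta_e(t):=\sin(1/t)$ when $t\neq0$, and $\theta_e(0):=e$. Put
\[
h^1:=y_1+s^2\theta_0(y_2),\qquad h^2:=y_1+y_2+s^2\theta_1(y_2).
\]
The difference $h^2-h^1$ equals $y_2$ when $y_2\neq0$ and $s^2$ when $y_2=0$. So there is no common zero with $s>0$.

Let $\Gamma\subset E$ be a continuum. The graph of $h^1$ or $h^2$ over $\Gamma$ is a continuous image of the graph of $\theta:=\theta_e\circ y_2$ over $\Gamma$. Suppose that the latter is the union of two disjoint relatively closed sets, lying over $\Gamma_1$ and $\Gamma_2$. It suffices to prove that $\Gamma_1$ is closed, since the same then holds for $\Gamma_2$ and one of them is empty.

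The set $F:=\{\xi\in\Gamma:\theta(\xi)=e\}$ is compact and $\theta$ is constant on it, so $F\cap\Gamma_1$ is closed. Let $\xi_j\in\Gamma_1$ tend to $\xi$. We have $\xi\in\Gamma_1$ if $y_2(\xi)\neq0$, or if infinitely many $\xi_j$ lie in $F$.

In the remaining case, for large $j$, $y_2(\xi_j)$ lies in a compact interval $I_j\not\ni0$ with endpoints in $\theta_e^{-1}(e)$, and these intervals can be chosen to shrink to $0$. Let $K_j$ be the component of $\xi_j$ in $\Gamma\cap y_2^{-1}(I_j)$. Since $\theta$ is continuous on $K_j$, we have $K_j\subset\Gamma_1$. A component of a proper closed subset of a continuum meets the boundary of that subset, so $K_j$ meets $F$. A subsequence of $(K_j)$ converges, in the Hausdorff metric, to a continuum $K\subset\Gamma\cap y_2^{-1}(0)$ which contains $\xi$ and meets $F\cap\Gamma_1$. As $\theta$ is constant on $K$, we get $K\subset\Gamma_1$, and so $\xi\in\Gamma_1$. Theorem \ref{th3} is proven.

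\section{Sobolev constraints}
\subsection{A zero at the critical exponent}

\begin{lemma}\label{sob}
Let $1\leq q\leq d<n$ be integers and let $O:=B^{n-d}(0,1)\times B^d(0,2)$. Write its points as $(\tau,z)$, with $z=(y,w)\in\R^q\times\R^{d-q}$. Let $\varphi\in W^{1,d}(O,\R^q)$ be precisely represented and satisfy $|\varphi(\tau,y,w)-y|\leq1/4$. Then $\varphi$ vanishes at some point $(\tau,y,0)$ with $|y|\leq1$.
\end{lemma}
\begin{proof}
If $d=1$, then $\varphi(\tau,\cdot)$ is continuous for almost every $\tau$ and changes sign on $[-1,1]$. Let $d\geq2$, and suppose that there is no such zero.

\emph{Step 1: choice of a slice.} Fix $\tau$ such that $v:=\varphi(\tau,\cdot)$ belongs to $W^{1,d}(B^d(0,2))$, $G(\tau,\cdot)$ belongs to $L^d$, and $\varphi$ has a Lebesgue value at $(\tau,z)$ for almost every $z$. Choose smooth $v_j$ with $\sum_j\|v_j-v\|_{W^{1,d}}<\infty$, and put $\hat v(z):=\lim_jv_j(z)$ wherever the limit exists.

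Fix $z_0=(y_0,0)$ with $|y_0|\leq1$, and let $S_t:=\partial B^d(z_0,t)$. By Fubini's theorem, $(v_j)$ converges in $W^{1,d}(S_t)$ for almost every $t\in(0,1)$. Since $\dim S_t<d$, Morrey's inequality shows that the convergence is uniform. So, for almost every $t$, $\hat v$ is defined on all of $S_t$, and for every $e\in\R^q$
\begin{equation}\label{mor}
\sup_{S_t}|\hat v-e|^d\leq C\Big(t^{1-d}\int_{S_t}|v-e|^d+t\int_{S_t}|\nabla v|^d\Big).
\end{equation}

\emph{Step 2: choice of a sphere around $z_0$.} For small $\rho$ let $B_\rho:=B^n((\tau,z_0),\rho)$ and $e_\rho:=\langle\varphi\rangle_{B_\rho}$, and put
\[
\varepsilon(\rho):=\Big(\int_{B^d(z_0,\rho)}\big(G(\tau,z)^d+|\nabla v(z)|^d\big)\,dz\Big)^{1/d}.
\]
Then $\varepsilon(\rho)\to0$ as $\rho\to0$, and $|e_\rho-y_0|\leq1/4$. Integrating the $d$-th power of \eqref{max} over the slice gives
\begin{equation}\label{osc}
\Big(\rho^{-d}\int_{B^d(z_0,\rho)}|v-e_\rho|^d\Big)^{1/d}+\big\langle|\varphi-e_\rho|\big\rangle_{B_\rho}\leq C\varepsilon(\rho).
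\end{equation}
If $e_\rho$ tended to $0$, then by \eqref{osc} the Lebesgue value of $\varphi$ at $(\tau,z_0)$ would be $0$, and $\varphi$ would vanish there. Hence $\limsup_{\rho\to0}|e_\rho|>0$.

Now average \eqref{mor}, with $e=e_\rho$, over $t\in(\rho/2,\rho)$ and use \eqref{osc}. We find such a $t$ with $\sup_{S_t}|\hat v-e_\rho|\leq C\varepsilon(\rho)$. For a suitable $\rho$ we thus obtain an open ball $W\subset\R^d$, centered at $z_0$ and of radius at most $1/4$, and a vector $e$ such that
\begin{equation}\label{good}
e\neq0,\qquad|e-y_0|\leq1/4,\qquad|\hat v-e|\leq|e|/4\ \text{ on }\partial W.
\end{equation}

\emph{Step 3: gluing.} Cover the disc $\{(y,0):|y|\leq1\}$ by finitely many of these balls $W_i$, none contained in another, and let $e_i$ be the associated vectors. If $W_i$ meets $W_j$, then $\partial W_i$ meets $\partial W_j$, because $d\geq2$. By \eqref{good}, the value of $\hat v$ at a common point makes an angle smaller than $\pi/4$ with both $e_i$ and $e_j$. Therefore $e_i\cdot e_j>0$.

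Let $(\chi_i)$ be a continuous partition of unity on the disc, subordinate to $(W_i)$, and put $F(y):=\sum_i\chi_i(y,0)e_i$. Expanding $|F(y)|^2$ shows that $F$ never vanishes. On the other hand $|F(y)-y|\leq1/2$ by \eqref{good}. Brouwer's theorem, applied to $y\mapsto y-F(y)$, gives a zero of $F$. This is a contradiction.
\end{proof}

\subsection{Proof of Part (I) of Theorem \ref{th4}}
Suppose that the principle fails, and apply Proposition \ref{red}. Put $d:=q+c$. By (i) and (iii), $L$ maps $V$ onto $\R^q$, and $V\cap\ker L$ has dimension $n-d$ and contains $\Lambda\bar a\neq0$. Thus $d\leq n-1$, and so $r\geq d$.

Let $\sigma_0:=(1,0,\dots,0)\in\R^{n-d}$. We choose three linear maps:
\begin{itemize}
\item $A:\R^{n-d}\to\R^N$, such that $A\sigma_0=\bar a$ and $\Lambda A$ is an isomorphism onto $V\cap\ker L$;
\item $S:\R^q\to\R^N$, a right inverse of $L\Lambda$;
\item $J:\R^c\to\ker L$, whose image is a complement of $V$ in $\R^n$.
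\end{itemize}
The last choice is possible because $V+\ker L=\R^n$. The mapping
\[
\Psi(\sigma,y,w):=X(A\sigma+Sy)+Jw
\]
is a $C^1$ diffeomorphism near $0$, and $h(\Psi(\sigma,y,w))=y+o(|\sigma|+|y|+|w|)$.

Fix $\eta>0$ with $\eta(\|A\|+\|S\|)<\delta$. For $s\in(0,\delta)$ small enough,
\[
\varphi(\tau,y,w):=\frac1{\eta s}\,h\big(\Psi(s\sigma_0+\eta s\tau,\ \eta sy,\ \eta sw)\big)
\]
satisfies the assumptions of Lemma \ref{sob}. The zero $(\tau,y,0)$ given by this lemma yields $h(X(sa))=0$ with $a=\bar a+\eta(A\tau+Sy)$. This contradicts Proposition \ref{red}(ii).

\subsection{Proof of Part (II) of Theorem \ref{th4}}
Let $d:=q+c$, so that $2\leq d\leq n-1$. Write the points of $\R^n$ as $(\sigma,y,w)\in\R^{n-d}\times\R^q\times\R^c$, and put $z':=(y_1,\dots,y_{q-1},w)\in\R^{d-1}$. Take $\Omega=\R^n$, $T=1$, $\xi_0=0$, $U=[-1,1]^{n-c}$, $f(t,\xi,\zeta)=(\zeta,0)$ and $g^0=\sigma_1$. The process $x_0\equiv0$, $u_0\equiv0$ has corank $c$.

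Since $r<d$, there is $\gamma>1$ with $\gamma(r-d+1)<1$. Let $\chi$ be a smooth function on $\R^{d-1}$, supported in the unit ball, with $0\leq\chi\leq1$ and $\chi(0)=1$. Define
\[
\theta(y_q,z'):=\begin{cases}1&\text{if }y_q\geq0,\\ 1-\chi(z'/|y_q|^\gamma)&\text{if }y_q<0,\end{cases}
\]
and set $h^\beta:=y_\beta$ for $\beta<q$ and $h^q:=y_q+\sigma_1^2\,\theta(y_q,z')$. We have $|h-y|\leq\sigma_1^2$, so (D) holds.

The function $\theta$ is bounded and is smooth outside the origin of $\R^d$. It equals $1$ outside the cusp $\{y_q<0,\ |z'|\leq|y_q|^\gamma\}$. In this cusp, near the origin, $|\nabla\theta|\leq C|y_q|^{-\gamma}$. Hence
\[
\int_{B^d(0,1)}|\nabla\theta|^r\leq C\int_0^1t^{\gamma(d-1-r)}\,dt<\infty.
\]
As $d\geq2$, almost every line parallel to a coordinate axis avoids the origin. It follows that $\theta$ and $h^q$ are of class $W^{1,r}_{\rm loc}$. Since $\gamma>1$, the cusp has density zero at the origin. So at every point $h^q$ has a Lebesgue value and is equal to it.

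The endpoint of an admissible process satisfies $z'=0$. There $h^q=y_q+\sigma_1^2$ if $y_q\geq0$, and $h^q=y_q$ if $y_q<0$. Thus $h^q=0$ forces $\sigma_1=0$, and $(x_0,u_0)$ is a solution. By (AE) and (TC), $p$ is the constant functional $\lambda_0\sigma_1+\mu\cdot y$. By (MP) it vanishes on $\{w=0\}$, which contradicts (NN). Theorem \ref{th4} is proven.

\begin{example}\rm
Bending the cusp shows that G\^ateaux differentiability at every point cannot replace continuity, even when $q=1$. On $\R^3$ let $h(s,y,w):=y+s^2\theta(y,w)$. Here $\theta=1$ for $y\geq0$ and $\theta=1-\chi(w/y^2-2)$ for $y<0$, with $\chi$ as above on $\R$.

The function $h$ is smooth outside the $s$-axis. On any line through a point of this axis, $\theta=1$ near that point. So $h$ is G\^ateaux differentiable everywhere, and it is Fr\'echet differentiable at $0$. Condition (Z) fails for $\kappa(s,y)=(s,y,2y^2)$. This also shows that a single line of discontinuities cannot be allowed in Theorem \ref{th2}(b).
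\end{example}

\section{The problem of Bolza}
Add to the criterion a term $\int_0^Tf^0(t,x(t),u(t))\,dt$, where $f^0$ and $D_2f^0$ are continuous. In (AE) and (MP), replace $pf$ by $\lambda_0f^0+pf$.

\begin{corollary}
Under (A1), (A4), (D) and condition (a) of Theorem \ref{th2}, every solution of this problem of Bolza satisfies the principle so modified.
\end{corollary}
\begin{proof}
Taking the running integral as an additional state variable gives a problem of Mayer on $\R\times\Omega$, with equality constraints $\hat h(\sigma,\xi):=h(\xi)$. The $E$-component $\kappa$ of a test map for $\hat h$ is $C^1$ and satisfies \eqref{test}. The verification of (Z) under (a), in Section 5.1, did not use the injectivity of $D\kappa(0)$. Hence $\hat h$ satisfies (Z), and Theorem \ref{th1} applies. As in \cite[Section 5.1]{BY}, the first component of the adjoint function is constant and equal to $\lambda_0$, and its second component is the required $p$.
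\end{proof}

\begin{thebibliography}{99}
\bibitem{ATF} V. M. Alekseev, V. M. Tikhomirov, S. V. Fomin, \emph{Optimal Control}, Consultants Bureau, New York, 1987.
\bibitem{Bl} J. Blot, \emph{On the multiplier rules}, Optimization 65 (2016), 947--955.
\bibitem{BY} J. Blot, H. Yilmaz, \emph{On the proof of Michel of the maximum Pontryagin principle}, arXiv:1904.01254 (2019).
\bibitem{BY2} J. Blot, H. Yilmaz, \emph{Pontryagin principle and envelope theorem}, arXiv:2206.13313 (2022).
\bibitem{BN} H. Brezis, L. Nirenberg, \emph{Degree theory and BMO; Part II: Compact manifolds with boundaries}, Selecta Math. (N.S.) 2 (1996), 309--368.
\bibitem{CW} K. Ciesielski, J. Wojciechowski, \emph{Sums of connectivity functions on $\R^n$}, Proc. London Math. Soc. (3) 76 (1998), 406--426.
\bibitem{DO} A. Dmitruk, N. Osmolovskii, \emph{On the proof of Pontryagin's maximum principle by means of needle variations}, arXiv:1412.2363 (2014).
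\bibitem{EG} L. C. Evans, R. F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, Boca Raton, 1992.
\bibitem{Fe} L. A. Fern\'andez, \emph{On the limits of the Lagrange multiplier rule}, SIAM Rev. 39 (1997), 292--297.
\bibitem{Ha} H. Halkin, \emph{Implicit functions and optimization problems without continuous differentiability of the data}, SIAM J. Control 12 (1974), 229--236.
\bibitem{Ham} O. H. Hamilton, \emph{Fixed points for certain noncontinuous transformations}, Proc. Amer. Math. Soc. 8 (1957), 750--756.
\bibitem{Mi} P. Michel, \emph{Une d\'emonstration \'el\'ementaire du principe du maximum de Pontriaguine}, Bull. Math. \'Economiques 14 (1977), 9--23.
\bibitem{RSW} L. R. Rubin, R. M. Schori, J. J. Walsh, \emph{New dimension-theory techniques for constructing infinite-dimensional examples}, General Topology Appl. 10 (1979), 93--102.
\bibitem{St} J. Stallings, \emph{Fixed point theorems for connectivity maps}, Fund. Math. 47 (1959), 249--263.
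\bibitem{Su} H. J. Sussmann, \emph{Set separation, approximating multicones, and the Lipschitz maximum principle}, J. Differential Equations 243 (2007).
\bibitem{Wh} G. T. Whyburn, \emph{Quasi-closed sets and fixed points}, Proc. Nat. Acad. Sci. U.S.A. 57 (1967), 201--205.
\end{thebibliography}
\end{document}
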